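# Estimating the Branching Rate from the Occupation Measure, and a Ray–Knight Theorem for Branching Diffusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a stationary branching diffusion with immigration of which only the occupation measure over $[0,t]$ is recorded. Motion and immigration are known, branching is uniformly subcritical, and offspring numbers have bounded moments of all orders. On the line, we obtain in closed form the joint law of the total local time and the branching sites of complete families. For one ancestor this is a Ray–Knight theorem: the local time and an integer-valued flux form a Markov process in the space variable. We deduce that, for a known reproduction law, the minimax rate for a $\beta$-Hölder branching rate is $t^{-\beta/(2\beta+3)}$. If birth and death rates are both unknown, neither can be estimated consistently. For Brownian particles with bounded Lipschitz drift in dimension $d\ge2$, the minimax rate for a known reproduction law is $t^{-\beta/(2\beta+d)}$, the same as under complete observation.

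*Key words:* branching diffusions, local time, minimax estimation, occupation measure, Ray–Knight theorem

## 1. Introduction

One may know where a population has spent its time without having seen a single birth or death. A long-exposure image of migrating cells, or a cumulative map of habitat use, records only the time spent in each region, summed over individuals. One would like to read from it where individuals die and where they reproduce. Branching diffusions (see Sawyer, 1976, for their role in genetics) are the simplest spatial model in which this question can be made precise.

Inference for branching diffusions with immigration has so far used richer data. Löcherbach (2002) treats parametric models under continuous observation, and Hammer *et al.* (2019) estimate the diffusion coefficient from frequent snapshots. Höpfner *et al.* (2002) prove that, on the line and under continuous observation, a branching rate of smoothness $\beta\ge1$ has minimax rate $t^{-\beta/(2\beta+1)}$. Their estimator divides a smoothed count of branching events by a smoothed occupation time. To control the denominator they introduce a local time for the particle system. They also derive a differential equation for its mean, in which the branching rate is a coefficient.

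Hence the denominator alone carries information on the branching rate, and inverting the equation gives an estimator. Other indirect schemes lead to inverse problems too, see Hoffmann & Olivier (2016) and Nickl & Seizilles (2025). The difficulty is to decide whether the inversion is optimal. The local time is observed without noise, and its fine structure might reveal individual events. To settle this we need its law.

For a single path, that law is given by the theorems of Ray (1963) and Knight (1963). For super-Brownian motion, Le Gall (2022) proved that the local time and its derivative form a Markov process, and Le Gall & Perkins (2023) found its stochastic differential equation. For trees embedded in $\mathbb Z$, Bousquet-Mélou & Chapuy (2012) obtained product formulae, whose Markovian meaning was noticed by Chapuy & Marckert (2022). These results concern homogeneous models started from one point. We know of no counterpart for finitely many diffusing particles, where the local time has no derivative.

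### 1.1. The model and the data

Particles in $\mathbb R^d$ behave independently, as follows.

1. They move according to $d\xi_t=b(\xi_t)dt+\sigma(\xi_t)dW_t$, with generator $A$.
2. A particle at $x$ is replaced by $k$ particles at $x$ at rate $\lambda_k(x)=\kappa(x)p_k(x)$, for $k=0,2,3,\dots$ Here $\kappa$ is the branching rate and $p$ the reproduction law. We call this a *$k$-event*. A $0$-event is a *death*.
3. Immigrants arrive according to a Poisson measure of intensity $dt\,\pi(dx)$.

Let $\varphi_t$ be the point measure of the particles alive at time $t$. We observe only
$$\eta_t=\int_0^t\varphi_u\,du ,$$
for one large value of $t$.

### 1.2. Objectives

Our first aim is a Ray–Knight theorem on the line that allows position-dependent rates, general reproduction laws and many ancestors. Le Gall's derivative is replaced by the *flux*, the net number of particles crossing a level.

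Our second aim is to determine what $\eta_t$ says about the rates. On the line, the Ray–Knight theorem lets us move events, or insert a birth together with compensating deaths, while keeping the local time fixed. This shows that the local time responds, up to a bounded error, only to a negative Sobolev norm of the net growth rate. For $d\ge2$ the opposite happens: the support of $\eta_t$ has a visible loose end at every death. Estimation is therefore faster in the plane than on the line.

### 1.3. Organization of the paper

Section 2 states the minimax rates (theorem 1) and a two-sided bound in total variation (theorem 2). Section 3 contains the Ray–Knight theorem (theorem 3 and corollary 2) and the other probabilistic tools. The statistical results are proved in section 4. Three lemmata are proved in the appendix.

## 2. Statistical setting and main results

### 2.1. Assumptions

The following hold throughout.

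**Assumption 1.** *If $d=1$, then $b$ and $\sigma$ are Lipschitz and $\sigma>0$. If $d\ge2$, then $\sigma$ is the identity and $b$ is bounded and Lipschitz.*

**Assumption 2.** *For fixed constants $\gamma>0$ and $R_0,R_1,\dots$, the sequence $\lambda=(\lambda_k)$ belongs to the convex class $\Lambda$ of non-negative Borel rates with*
$$v:=\sum_k(k-1)\lambda_k\le-\gamma,\qquad \sum_k(1+k)^n\lambda_k\le R_n\quad(n\ge0).$$

**Assumption 3.** *The measure $\pi$ has a bounded density and total mass $|\pi|\in(0,\infty)$.*

We call $v$ the *net growth rate*. With $\varrho=\sum_k kp_k$ we have $v=\kappa(\varrho-1)$, as well as
$$\gamma\le\lambda_0\le\kappa\le R_0,\qquad p_0\ge1-\varrho\ge\gamma/R_0 .$$
A *family* consists of an ancestor and all its descendants. Its expected size at age $u$ is
$$E_x\exp\int_0^u v(\xi_r)\,dr\le e^{-\gamma u}.\tag{1}$$
We let immigration run over the whole time axis, so that $\varphi$ is stationary. We write $\bar\eta=E\varphi_0$, and $P_t^\lambda$ for the law of $\eta_t$.

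The quantities $b,\sigma,\pi$ are known, and $I$ is a fixed compact cube with non-empty interior. Constants $c,C$ may depend on these, on $\gamma$ and $(R_n)$, and on the Hölder class and kernel introduced below. They never depend on $t$ or $\lambda$.

### 2.2. Construction of the estimator

Call $z$ a *tip* of a compact set $K$ if, for every $\varepsilon>0$, we can write $K=K_1\cup K_2$ with $K_1,K_2$ compact, $z\in K_1\setminus K_2$, $\operatorname{diam}K_1<\varepsilon$, and $K_1\cap K_2$ a single point. For $u\in C_c^2$ define
$$
\begin{aligned}
d=1:&\qquad T_t(u)=\eta_t(Au)+t\pi(u), && g=1-\varrho,\\
d\ge2:&\qquad T_t(u)=\sum_{z\text{ tip of }\operatorname{supp}\eta_t}u(z)-t\pi(u), && g=p_0 .
\end{aligned}
$$
The sum is a.s. finite by lemma 4. Being a tip is an analytic relation in $(z,K)$, so $T_t(u)$ is a universally measurable function of $\eta_t$. Lemma 5 shows that it approximates $\eta_t(\kappa gu)$.

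Let $Q\ge0$ be smooth and supported in the unit ball, with $Q(0)>0$. Let $P$ be the column vector of monomials of degree less than $\beta$, with first entry $1$. For $x\in I$ put
$$Q_h=h^{-d}Q\Big(\frac{\cdot-x}{h}\Big),\qquad P_h=P\Big(\frac{\cdot-x}{h}\Big),\qquad G=\frac1t\,\eta_t(gQ_hP_hP_h^\top).$$
The estimator $\hat\kappa_{t,h}(x)$ is the first entry of
$$t^{-1}G^{-1}T_t(Q_hP_h),\tag{2}$$
projected onto the interval $[\underline\kappa,\overline\kappa]$ fixed below. It equals $\underline\kappa$ if $G$ is singular.

### 2.3. Main results

Write $\beta=j+\alpha$ with $j\in\mathbb N_0$ and $0<\alpha\le1$. Fix $0<\underline\kappa<\overline\kappa$ and $L>0$. Let $H(\beta)$ be the class of $C^j$ functions with values in $[\underline\kappa,\overline\kappa]$ whose derivatives of order $j$ are $\alpha$-Hölder with constant $L$.

**Theorem 1.** *Grant assumptions 1 and 3. Let $p$ be a known reproduction law with $\sup\varrho<1$ and $\sup_x\sum_kk^np_k(x)<\infty$ for all $n$. Put $d_*=3$ if $d=1$, and $d_*=d$ if $d\ge2$. For every $\beta>0$, as $t\to\infty$,*
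$$\inf_{\hat\kappa}\ \sup_{\kappa\in H(\beta)}E\int_I(\hat\kappa-\kappa)^2\,dx\ \asymp\ t^{-2\beta/(2\beta+d_*)},$$
*where the infimum is over all estimators based on $\eta_t$. The estimator (2) with $h=t^{-1/(2\beta+d_*)}$ attains this rate. If $d\ge2$, the lower bound also holds for estimators based on $(\varphi_u)_{0\le u\le t}$.*

The lower bound on the line comes from a more precise statement. For a signed measure $\mu$ on $I$ put
$$\|\mu\|_{-1}=\sup\Big\{\Big|\int_Iu\,d\mu\Big|:\ \int_I(u^2+u'^2)\,dx\le1\Big\}.$$
A function $w$ is identified with the measure $w\,dx$.

**Theorem 2.** *Let $d=1$ and grant assumptions 1 and 3. Let $\lambda,\lambda'\in\Lambda$ have net growth rates $v,v'$. Suppose that $|\lambda_k'-\lambda_k|\le\Delta\lambda_k1_I$ for all $k$, where $0<\Delta\le1/2$. Then, for all $t\ge1$,*
$$1-\frac{C}{t\,\|v-v'\|_{-1}^2}\ \le\ d_{TV}(P_t^\lambda,P_t^{\lambda'})\ \le\ C\Big(\sqrt t\,\|v-v'\|_{-1}+\sqrt\Delta\Big).\tag{3}$$

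The term $\sqrt\Delta$ does not grow with $t$. This decides what can be learnt when $p$ is unknown.

**Corollary 1.** *Grant assumptions 1–3.*

*(a) Let $d=1$ and $\inf_I\lambda_2>0$. Let $\psi\ge0$ be smooth, non-zero and supported in $I$. Consider the models obtained by adding $\theta\psi$ to both $\lambda_0$ and $\lambda_2$, for $0\le\theta\le1$. No estimator of $\lambda_0$, $\lambda_2$ or $\kappa$ based on $\eta_t$ is consistent in $L^2(I)$ for all these models.*

*(b) Let $f=-v$ if $d=1$, and $f=\lambda_0$ if $d\ge2$. With $g$ replaced by $1$ and $h$ as in theorem 1, (2) estimates $f$ with integrated squared risk $O(t^{-2\beta/(2\beta+d_*)})$, uniformly over all $\lambda\in\Lambda$ with $f\in H(\beta)$.*

*Example 1* (Binary branching Brownian motion). Let $\kappa$ be Lipschitz and $p$ known and subcritical. On the line, discarding everything but the occupation measure slows the rate from $t^{-1/3}$ to $t^{-1/5}$. In the plane the rate is $t^{-1/4}$ with either kind of data. If $p$ is unknown, a Lipschitz death rate $\lambda_0$ can still be estimated at rate $t^{-1/4}$ in the plane, but not consistently on the line.

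## 3. Probabilistic tools

### 3.1. Complete families

In the *complete model of size $t$*, the ancestors form a Poisson process of intensity $t\pi$, and their families are followed until extinction. We write $\mathbf P,\mathbf E$ for this model, $\eta$ for its total occupation measure, and $N_k$ for the point measure of its $k$-events. We have $\mathbf E\eta=t\bar\eta$ and $\mathbf EN_k=t\lambda_k\bar\eta$.

Until the end of section 3.2, let $d=1$. The scale function $s$ and speed measure $m$ are given by
$$s'(x)=\exp\Big(-\int_0^x\frac{2b}{\sigma^2}\Big),\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)s'(x)} .$$
Local times are continuous occupation densities with respect to $m$. Thus $\ell=d\eta/dm$ is the total local time, and $\ell_u^y$ denotes the local time of $\xi$. Define the measure on paths from $x$ to $y$ by
$$\mu_{x,y}(F)=E_x\int_0^\infty F(\xi|_{[0,u]})\,d\ell_u^y .$$
By the classical Ray–Knight theorems (Revuz & Yor, 1999, ch. XI), the local time of $\mu_{x,y}$-almost every path is positive exactly on an open interval containing $x$ and $y$.

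A *configuration* $\omega$ is a finite subset of $\mathbb R$, each point of which is marked as a *root* or as a $k$-event. A root has charge $q=1$ and degree $1$. A $k$-event has charge $q=k-1$ and degree $k+1$. We call $\omega$ *neutral* if its total charge is zero. Its *flux* is
$$J(x)=\sum_{y\in\omega,\ y\le x}q(y).$$
The ancestors and events of the complete model form a neutral configuration. There $J(x)$ is the number of particles born in $(-\infty,x]$ minus the number that end their lives there.

Give each root one slot and each $k$-event $k$ numbered slots. A *forest on $\omega$* is a bijection from slots to events under which every event descends from a root. To a slot at $x$ matched with an event at $y$, attach a path with measure $\mu_{x,y}$, and take the product of these measures. Let $\mathbb W_\omega$ be its image under the total local time, summed over all forests on $\omega$. This measure depends on neither $\lambda$ nor $\pi$.

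For a particle born at $x$, the joint law of its path, final position $y$ and number $k$ of children is
$$e^{-\int\kappa(\xi_u)du}\,\mu_{x,y}(d\xi)\,\lambda_k(y)\,m(dy).$$
Let $\nu$ be the measure on marked points that equals $t\pi$ on roots and $\lambda_km$ on $k$-events. Put $\nu^*=\sum_n\nu^{\otimes n}/n!$. Multiplying over particles gives
$$\mathbf P(d\omega,d\ell)=\exp\Big(-t|\pi|-\int\kappa\ell\,dm\Big)\,\mathbb W_\omega(d\ell)\,\nu^*(d\omega).\tag{4}$$
For a single ancestor at $x_0$, the same formula holds with the root fixed at $x_0$ and without the term $t|\pi|$.

### 3.2. A Ray–Knight theorem

For $a<a'$, let $\mathbb Q_{a,a'}$ be the following $\sigma$-finite measure on continuous functions $\ell$.

- The value $\ell(a)$ has Lebesgue measure on $(0,\infty)$.
- On $[a,a']$, in the clock $s$, we have $d\ell=ds+\sqrt{2\ell}\,dB_s$. That is, $2\ell$ is a squared Bessel process of dimension $2$.
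- Moving away from $[a,a']$ on either side, $d\ell=\sqrt{2\ell}\,dB_s$. Paths that are not absorbed at $0$ are discarded.

**Theorem 3.** *Let $d=1$ and grant assumption 1. Let $\omega\subset[a,a']$ be neutral. On the set $\{\ell>0\text{ on }[a,a']\}$, the measure $\mathbb W_\omega$ has density*
$$\frac{d\mathbb W_\omega}{d\mathbb Q_{a,a'}}=\frac{\prod_{y\in\omega}\ell(y)^{\deg(y)/2}}{\sqrt{\ell(a)\ell(a')}}\ \sum_{r\ge1}\ \sum_{y_1<\dots<y_r}\int\exp\Big(-\frac14\int_a^{a'}\frac{(J-\epsilon)^2}{\ell}\,ds\Big)\prod_{i=1}^{r-1}\frac{ds(z_i)}{\ell(z_i)} .\tag{5}$$
*Here $y_1,\dots,y_r$ range over the roots of $\omega$, and $z_i$ over $(y_i,y_{i+1})$. With $z_r=a'$, the function $\epsilon$ equals $+1$ on $\bigcup_{i\le r}(y_i,z_i)$ and $-1$ elsewhere.*

With one root, the sum has a single term, and the positivity condition holds almost everywhere if $[a,a']$ is the convex hull of $\omega$. With several roots, (5) applies to each component of $\{\ell>0\}$, as in the proof of lemma 2. For one root at $a$ and one death at $a'$ the density is $1$, which is the classical theorem.

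#### 3.2.1. Proof of theorem 3

We need a count of multitype forests. It is a form of the multivariate Lagrange formula of Good (1960), see also Chaumont & Liu (2016). A related determinant describes the local times of a single Markov chain (Brydges *et al.*, 2007).

**Lemma 1.** *At each of finitely many sites $i$, let there be $n_i\ge1$ beginnings and $n_i$ endings. Each beginning is either free or created by a specified ending. Let $n_{ji}$ be the number of beginnings at $i$ created by endings at $j$. Match beginnings with endings at each site. Call the creator of an ending's partner, if there is one, the parent of that ending. The number of matchings whose parent map has no cycle is*
$$\prod_i(n_i-1)!\ \det\mathcal L,\qquad \mathcal L_{ij}=n_i\delta_{ij}-n_{ji}.$$

*Proof of theorem 3.* (1) Take a finite grid in $[a,a']$ containing $a$, $a'$ and $\omega$. For an edge $e$ between neighbouring sites $e_-<e_+$, put $c_e=1/(s(e_+)-s(e_-))$. Add two outer edges with rates $1/(s(a)-s(-\infty))$ and $1/(s(\infty)-s(a'))$, possibly zero. Let $c(i)$ be the sum of the two rates at site $i$.

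Seen on the grid and timed by its local time there, $\xi$ is a Markov chain that crosses $e$ at rate $c_e$. The outer rates act as killing. So under $\mu_{x,y}$, a walk $x=i_0,\dots,i_n=y$ with holding times $u_0,\dots,u_n$ has weight
$$\prod_{\text{jumps}}c_e\ \prod_{j=0}^ne^{-c(i_j)u_j}\,du_j .$$

(2) Consider a forest on $\omega$ with a walk for each particle, such that every site is visited. Let $n_e^+$ and $n_e^-$ count the crossings of $e$ to the right and to the left. Then $n_e^+-n_e^-=J_e$, the value of $J$ on $e$.

A visit to site $i$ begins with a jump into $i$, a slot of an event at $i$, or a root at $i$. Only the last kind of beginning is free. The visit ends with a jump out of $i$ or an event at $i$. If we number the crossings of each directed edge, forests with walks correspond bijectively to the acyclic matchings of lemma 1. We then divide by $\prod_en_e^+!\,n_e^-!$ to remove the numbering.

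The $n_i$ holding times at $i$ with sum $\ell(i)$ have volume $\ell(i)^{n_i-1}/(n_i-1)!$. Hence, where all grid values are positive, their density under $\mathbb W_\omega$ is
$$\prod_i\frac{e^{-c(i)\ell(i)}}{\ell(i)}\ \prod_{\text{events }y}\ell(y)\sum_{n^+-n^-=J}\det\mathcal L\ \prod_e\frac{(c_e\ell(e_-))^{n_e^+}\,(c_e\ell(e_+))^{n_e^-}}{n_e^+!\ n_e^-!}.\tag{6}$$
The product is over inner edges. Terms with an unvisited site vanish, since $\mathcal L$ then has a zero row.

(3) Row $i$ of $\mathcal L$ sums to $1$ if $i$ is a root, and to $0$ otherwise. The matrix-tree theorem gives
$$\det\mathcal L=\sum_\epsilon\ \prod_{\epsilon_e=1}n_e^+\prod_{\epsilon_e=-1}n_e^- ,$$
where $\epsilon$ runs over the spanning forests of the grid directed away from roots. Such a forest is a choice of roots $y_1<\dots<y_r$ and of one omitted edge ($\epsilon_e=0$) between each two consecutive ones. All other edges point away from the chosen root of their block, with $\epsilon_e=1$ meaning to the right.

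Put $\zeta_e=2c_e\sqrt{\ell(e_-)\ell(e_+)}$, and let $\mathsf I_j$ be the modified Bessel function. For fixed $\epsilon$, the sum in (6) factorizes over edges. By the series for $\mathsf I_j$, edge $e$ contributes
$$(\zeta_e/2)^{|\epsilon_e|}\,\big(\ell(e_-)/\ell(e_+)\big)^{J_e/2}\ \mathsf I_{|J_e-\epsilon_e|}(\zeta_e).$$
The middle factors multiply to $\prod_{y\in\omega}\ell(y)^{q(y)/2}$.

Under $\mathbb Q_{a,a'}$ the grid values have density $\prod_ie^{-c(i)\ell(i)}\prod_ec_e\mathsf I_0(\zeta_e)$, the outer rates coming from the two absorption probabilities. The ratio of the two densities is therefore
$$\frac{\prod_{y\in\omega}\ell(y)^{\deg(y)/2}}{\sqrt{\ell(a)\ell(a')}}\ \sum_\epsilon\ \prod_e\frac{\mathsf I_{|J_e-\epsilon_e|}(\zeta_e)}{\mathsf I_0(\zeta_e)}\ \prod_{\epsilon_e=0}\frac2{\zeta_e}.\tag{7}$$

(4) Let the grids increase, with mesh tending to zero. Fix a continuous $\ell$ that is positive on $[a,a']$. As $\zeta\to\infty$,
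$$\mathsf I_j(\zeta)/\mathsf I_0(\zeta)=\exp\big(-j^2/(2\zeta)+O(\zeta^{-2})\big).$$
The indices in (7) are bounded, and so is the number of omitted edges. Also $2/\zeta_e=(s(e_+)-s(e_-))/\sqrt{\ell(e_-)\ell(e_+)}$. Thus the exponent and the sum over omitted edges are Riemann sums, and (7) converges to the right side of (5).

Both measures become finite after multiplication by $e^{-\ell(a)}$. Along the grids, the density of the first with respect to their sum is a bounded martingale. Martingale convergence now gives (5) for the restrictions of $\ell$ to $[a,a']$.

(5) Given what happens in $[a,a']$, the excursions of all paths beyond $a'$ form a Poisson process of finite excursions, run for local time $\ell(a')$. The same holds independently at $a$. By the second classical Ray–Knight theorem, the conditional law of $\ell$ outside $[a,a']$ is the same under $\mathbb W_\omega$ as under $\mathbb Q_{a,a'}$. ∎

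#### 3.2.2. Two consequences

Consider the process in the space variable given by
$$d\ell=-J\,ds+\sqrt{2\ell}\,dB_s,\qquad J\to J+k-1\ \text{ at rate }\lambda_k\ell\,dm,\tag{8}$$
killed when $\ell$ reaches $0$.

**Corollary 2.** *Let $d=1$, grant assumptions 1 and 2, and consider the family of one ancestor at $x_0$. Then $Z(x)=(\ell(x),J(x))$, $x>x_0$, is a Markov process absorbed at $(0,0)$. Moreover, there is a function $h$ with the following property. For $x_0<x<x'$, given the past at $x$ and on $\{\ell(x')>0\}$, the law of $Z$ on $[x,x']$ has density*
$$\frac{h(x',Z(x'))}{h(x,Z(x))}\ \exp\int_x^{x'}\frac J\ell\,ds$$
*with respect to the law of (8).*

*Proof.* The set $\{\ell>0\}$ is an open interval containing $\omega$. So $\ell(x)=0$ forces $Z=(0,0)$ on $[x,\infty)$.

On $\{\ell(x)>0\}$, apply (4) and (5) on the convex hull of $\omega\cup\{x\}$. There is one term, and $\epsilon=1$ to the right of $x_0$. The law of $(\omega,\ell)$ splits into a factor to the left of $x$ and a factor to the right, linked only through $Z(x)$. This is the Markov property.

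Let $H(x,Z(x))$ be the total mass of the right factor, and split again at $x'$. Relative to $\nu^*$ and the squared Bessel law, the middle factor is
$$\prod_{y\in\omega\cap(x,x']}\ell(y)\ \exp\Big(-\int\kappa\ell\,dm+\frac12\int\log\ell\,dJ-\frac14\int\frac{(J-1)^2}{\ell}ds\Big),$$
with all integrals over $(x,x']$. By Girsanov's theorem, the density of (8) is
$$\prod_{y\in\omega\cap(x,x']}\ell(y)\ \exp\Big(-\int\kappa\ell\,dm-\frac12\int(J+1)\,d\log\ell-\frac14\int\frac{(J+1)^2}{\ell}ds\Big).$$
Dividing and integrating by parts gives the claim, with $h=\ell^{(J+1)/2}H$. ∎

The second consequence is the one needed for statistics. Write $I=[a_0,a_1]$.

**Lemma 2.** *Let $\omega$ and $\omega'$ be neutral, with fluxes $J$ and $J+j$. Suppose that $\omega'$ arises from $\omega$ by removing a set $\alpha$ of events in $I$ and adding a set $\alpha'$ of events in $I$. On $\{\ell>0\text{ on }I\}$, the measures $\mathbb W_\omega$ and $\mathbb W_{\omega'}$ are equivalent, and*
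$$\frac{d\mathbb W_{\omega'}}{d\mathbb W_\omega}=e^{\vartheta}\ \frac{\prod_{y\in\alpha'}\ell(y)e^{q(y)\Phi(y)}}{\prod_{y\in\alpha}\ell(y)e^{q(y)\Phi(y)}},\qquad|\vartheta|\le\frac34\int_I\frac{j^2}{\ell}\,ds .$$
*Here, up to an arbitrary additive constant,*
$$\Phi(x)=\frac12\log\ell(x)+\frac12\int_{a_0}^x\frac J\ell\,ds .\tag{9}$$

*Proof.* Suppose first that $\ell>0$ on the convex hull of $I\cup\omega$. Apply (5) there to both configurations, which have the same roots. The function $j$ is integer-valued and vanishes outside $I$, and
$$(J+j-\epsilon)^2-(J-\epsilon)^2=2jJ+(j^2-2j\epsilon),\qquad|j^2-2j\epsilon|\le3j^2 .$$
So the ratio of the two sums in (5) is $\exp(\vartheta-\frac12\int_IjJ\,ds/\ell)$. Integrate by parts, and use $\deg/2=1+q/2$ for events. The constant in $\Phi$ cancels because $\alpha$ and $\alpha'$ have the same total charge.

In general, let $\omega_1$ be the part of $\omega$ in the component of $\{\ell>0\}$ that contains $I$. It consists of whole families. On the set where this part is a given $\omega_1$, the measure $\mathbb W_\omega$ is the image under addition of $\mathbb W_{\omega_1}\otimes\mathbb W_{\omega\setminus\omega_1}$, restricted to
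$$\{\ell_1>0\text{ on the convex hull of }I\cup\omega_1,\quad \ell_1\ell_2=0\}.$$
Passing to $\omega'$ changes only the first factor, and $\omega_1$ has flux $J$ on $I$. So the first case applies. ∎

### 3.3. Moment bounds

We write $U=O_*(r)$ if $\|U\|_{L^n}\le C_nr$ for every $n$, uniformly in $t\ge1$ and $\lambda\in\Lambda$. For $d=1$, put $\bar\ell=\mathbf E\ell/t$ and $\bar J=\mathbf EJ/t$.

**Lemma 3.**

*(a) Let $U$ be a function of a particle's path and number of children, with $U=O_*(r)$ uniformly in the birth place. The sum of $U$ over one family is $O_*(r)$. Its sum over the complete model differs from its mean by $O_*(r\sqrt t)$.*

*(b) Let $d=1$. For every finite signed measure $\mu$ on $I$,*
$$\int(\ell-t\bar\ell)\,d\mu=O_*(\sqrt t\,\|\mu\|_{-1}).$$
*Also $\sup_I|\ell-t\bar\ell|=O_*(\sqrt t)$, and $J(x)-t\bar J(x)=O_*(\sqrt t)$ uniformly in $x$.*

*(c) Let $d=1$. On $I$ we have $c\le\bar\ell\le C$, $|\bar J|\le C$ and $d\bar\ell=-\bar J\,ds$.*

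By (c), the Lebesgue densities of $m$ and $\bar\eta=\bar\ell m$ are Lipschitz and bounded below on $I$, uniformly in $\lambda$. Multiplication by either changes $\|\cdot\|_{-1}$ by at most a constant factor.

### 3.4. Tips in dimension $d\ge2$

Pemantle *et al.* (2001, sect. 5) recover the endpoint of a Brownian path from its range. We apply their argument to a forest. It rests on two facts about Brownian motion $W$ on $[0,1]$ in dimension $d\ge2$, quoted there in the following form.

- **(F1)** Almost surely there are times $u_n\uparrow1$ with $W(0,u_n)\cap W(u_n,1)=\emptyset$ (Burdzy, 1989, th. 2.2).
- **(F2)** Almost surely, every point whose removal disconnects $W[0,1]$ is visited only once (Burdzy & Lawler, 1990, th. 1.4).

Call *ends* the sites of immigrations and deaths during $[0,t]$, together with the points of $\varphi_0$ and $\varphi_t$.

**Lemma 4.** *If $d\ge2$, then almost surely the tips of $\operatorname{supp}\eta_t$ are exactly the ends.*

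*Proof.* The support is the union of finitely many ancestral lines within $[0,t]$, each joining two ends. By the many-to-one formula and Girsanov's theorem, these lines inherit every property that holds a.s. for Brownian paths of each fixed duration. So each satisfies (F2) and, by time reversal, (F1) at both extremities. Each visits its extremities only once, since points are polar.

Almost surely no end lies on the path of another particle. For an initial end, condition on the starting points and use polarity. For a final end, condition on the other particles: their paths have Lebesgue measure zero, and the end has a density.

Let $z$ be an end. By (F1), there are arbitrarily short pieces of path containing $z$ that meet the rest of that particle's path in a single point, different from $z$. A short enough piece misses all other particles. Taking it as $K_1$ shows that $z$ is a tip.

Conversely, let $z$ be a tip but not an end, and take an ancestral line through $z$. For small $\varepsilon$, both extremities of the line lie in $K_2\setminus K_1$. The point $K_1\cap K_2$ then disconnects the line and is visited both before and after $z$. This contradicts (F2). ∎

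## 4. Proofs

### 4.1. Preliminaries

Let $I'$ be the closed unit neighbourhood of $I$.

**Lemma 5.** *Let $t\ge1$.*

*(a) The density of $\bar\eta$ is at most $C$ on $I'$. Moreover $\operatorname{Var}\eta_t(f)\le Ct\|f\|_\infty^2$.*

*(b) For $u\in C^2$ supported in $I'$,*
$$E\big(T_t(u)-\eta_t(\kappa gu)\big)^2\le\begin{cases}Ct\,\|u\|_{H^1}^2,&d=1,\\ C\big(t\|u\|_{L^2}^2+\|u\|_\infty^2\big),&d\ge2.\end{cases}$$

*(c) For $t\ge2$, $h\le1$ and $x\in I$, the smallest eigenvalue of $G$ is at least $c$, except on an event of probability at most $C/(th^d)$. This remains true with $g$ replaced by $1$.*

Let $\lambda,\lambda'$ be as in theorem 2, in any dimension. Put $\lambda^\theta=\lambda+\theta(\lambda'-\lambda)$. In the complete model, the likelihood ratio of $\lambda^\theta$ to $\lambda$ is
$$e^{-\eta(\kappa^\theta-\kappa)}\prod_k\prod_{y\in N_k}\frac{\lambda_k^\theta(y)}{\lambda_k(y)} .$$
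Differentiating in $\theta$ gives, for every bounded statistic $F$,
$$\mathbf E^{\lambda'}F-\mathbf E^\lambda F=\int_0^1\mathbf E^{\lambda^\theta}[FS_\theta]\,d\theta,\qquad S_\theta=\sum_k\big(N_k(f_k)-\eta(f_k\lambda_k^\theta)\big).\tag{10}$$
Here $f_k=(\lambda_k'-\lambda_k)/\lambda_k^\theta$, with $0/0=0$, so that $|f_k|\le2\Delta1_I$. Since $S_\theta$ is a compensated sum of jumps,
$$\mathbf E^{\lambda^\theta}S_\theta^2=t\,\bar\eta^\theta\Big(\sum_kf_k^2\lambda_k^\theta\Big)\le Ct\Delta^2 .\tag{11}$$
This also justifies the use of Fubini's theorem in (10).

### 4.2. Proof of theorem 2

The main step shows that most of the score is invisible to the local time. We use lemma 2 in the way conditional intensities are used for Gibbs point processes (Nguyen & Zessin, 1979).

**Proposition 1.** *Let $d=1$, $\lambda\in\Lambda$ and $|f_k|\le\Delta1_I$ for all $k$. Put*
$$S=\sum_k\big(N_k(f_k)-\eta(f_k\lambda_k)\big),\qquad w=\sum_k(k-1)f_k\lambda_k .$$
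*For every measurable $F=F(\ell)$ with $|F|\le1$, and every $t>0$,*
$$|\mathbf E[FS]|\le C\big(\sqrt t\,\|w\|_{-1}+\Delta\big).$$

*Proof.* By linearity take $\Delta=1$. Since $\mathbf ES^2\le Ct$, we may assume that $t$ is large. By lemma 3, the event $\{\ell\ge t\bar\ell/2\text{ on }I\}$ fails with probability $O(t^{-n})$ for every $n$. So we may assume that $F$ vanishes off this event, and we make all estimates on it.

(1) *Notation.* Since $d\bar\ell=-\bar J\,ds$, we can choose the constant in (9) so that
$$\Phi=\frac12\log\frac{\ell}{t\bar\ell}+\Phi_1,\qquad\Phi_1(x)=\frac12\int_{a_0}^x\Big(\frac J\ell-\frac{\bar J}{\bar\ell}\Big)ds .$$
Lemma 3 gives
$$\|\Phi_1\|_{H^1(I)}=O_*(t^{-1/2}),\qquad\sup_I\Big|\Phi-\Phi_1-\frac{\ell-t\bar\ell}{2t\bar\ell}\Big|=O_*(t^{-1}).\tag{12}$$
Let $N=N_0(I)$ and $n_0=\mathbf EN\asymp t$. Define
$$X=\frac{\eta(\lambda_01_I(1-\Phi))}{n_0}-1,\qquad Y=\frac N{n_0}-1,\qquad M=t^{-1/2}+|X|+|Y|+\sup_I|\Phi| .$$
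These are functions of $(\omega,\ell)$, and $M=O_*(t^{-1/2})$. Let $\chi(\omega)=1\{M\le t^{-1/3}\}$, with the dependence on $\ell$ suppressed. If $M\le2t^{-1/3}$, then
$$\eta(\lambda_01_I)\le2n_0,\qquad\eta(\lambda_01_Ie^{-\Phi})=n_0\big(1+X+O(M^2)\big).\tag{13}$$

Writing $q=k-1$, put
$$D_k=N_k(f_k)(1+qY)-\eta\big(f_k\lambda_k(1+q\Phi+qX)\big),\qquad B_k=N_k(I)+\eta(\lambda_k1_I).$$
Then $|D_k|\le(1+|q|M)B_k$. By lemma 3(a), $\sum_k(1+k)^nB_k=O_*(t)$ for every $n$. We claim that
$$\sum_k|\mathbf E[FD_k]|\le C.\tag{14}$$
We use the elementary identity
$$\int\sum_{\alpha\subset\omega}H(\alpha,\omega\setminus\alpha)\,\nu^*(d\omega)=\iint H(\alpha,\omega)\,\nu^{\otimes n}(d\alpha)\,\nu^*(d\omega),\tag{15}$$
where $\alpha$ runs over ordered $n$-tuples of distinct points.

(2) *Births.* Let $2\le k\le t^{1/4}$. Let $\alpha$ consist of a $k$-event $y$ and $q$ deaths $z_1,\dots,z_q$, all in $I$. Its total charge is zero. By (4), (15) and lemma 2,
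$$
\mathbf E\Big[F\sum_{\alpha\subset\omega}f_k(y)\,\chi(\omega\setminus\alpha)\Big]
=\mathbf E\Big[F\chi(\omega)\int_{I^{q+1}}e^{\vartheta}\,(f_k\lambda_ke^{q\Phi})(y)\,\eta(dy)\prod_{i=1}^q(\lambda_0e^{-\Phi})(z_i)\,\eta(dz_i)\Big],\tag{16}
$$
with $|\vartheta|\le Cq^2/t$. Divide both sides by $n_0^q$.

On the right, $qM\le1$ when $\chi=1$. By (13), the normalized integral is then
$$\eta\big(f_k\lambda_k(1+q\Phi+qX)\big)+O(q^2M^2B_k).$$

On the left, removing $\alpha$ changes $J$ by at most $q$, and $N$ by $q$. So it changes $M$ by at most $Cq/t$, provided one of the two values is at most $t^{-1/3}$. Hence $\chi(\omega\setminus\alpha)=1$ if $M\le t^{-1/3}/2$, and $\chi(\omega\setminus\alpha)=0$ if $M>2t^{-1/3}$. When $M\le2t^{-1/3}$, the number of choices of $(z_1,\dots,z_q)$ is
$$N(N-1)\cdots(N-q+1)=n_0^q\big(1+qY+O(q^2M^2)\big).$$

Therefore (16) gives
$$|\mathbf E[FD_k]|\le Cq^2\,\mathbf E\Big[B_k\Big(M^2+(1+M)1\{M>t^{-1/3}/2\}\Big)\Big].$$
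The inner bracket is $O_*(1/t)$, so the sum over these $k$ is bounded. For the remaining $k$,
$$\sum_{k>t^{1/4}}|D_k|\le t^{-1}(1+M)\sum_kk^5B_k=O_*(1).$$

(3) *Deaths.* Let $\omega^{y\to z}$ be $\omega$ with the death at $y$ moved to $z$. Apply (15) in each of the variables $y$ and $z$, and use lemma 2. This gives
$$
\mathbf E\Big[F\sum_{y\in N_0}f_0(y)\int_I(\chi e^{-\Phi(z)})(\omega^{y\to z})\,\lambda_0(z)\,\eta(dz)\Big]
=\mathbf E\Big[F\chi(\omega)\sum_{z\in N_0\cap I}\int_Ie^{\vartheta}(f_0\lambda_0e^{-\Phi})(y)\,\eta(dy)\Big],
$$
with $|\vartheta|\le C/t$. The move changes $\Phi$ by $O(1/t)$. Dividing by $n_0$ and expanding as in step (2), we get
$$\mathbf E\big[FN_0(f_0)(1+X)\big]=\mathbf E\big[F\eta(f_0\lambda_0(1-\Phi+Y))\big]+O(1).$$
The difference of the two random variables multiplying $F$ is
$$D_0+(X+Y)\big(N_0(f_0)-\eta(f_0\lambda_0)\big)=D_0+O_*(1).$$
This completes the proof of (14).

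(4) *Conclusion.* By lemma 3,
$$\sum_kD_k=S+Y\sum_kqN_k(f_k)-\eta\big(w(\Phi+X)\big)=S-t\bar\eta\big(w(\Phi+X-Y)\big)+O_*(1).$$
By (12),
$$t\bar\eta\big(w(\Phi+X-Y)\big)=\tfrac12(\eta-t\bar\eta)(w)+t\bar\eta\big(w(\Phi_1+X-Y)\big)+O_*(1).$$
The first term on the right is $O_*(\sqrt t\,\|w\|_{-1})$ by lemma 3(b). So is the second, because $\Phi_1+X-Y$ has $H^1(I)$ norm $O_*(t^{-1/2})$. Together with (14), this proves the proposition. ∎

*Proof of theorem 2, upper bound.* Put $u=1/\Delta$. Divide the families arriving in $(-u,t]$ into two independent groups. The *inner* group arrives in $(0,t-u]$ and is empty if $t\le u$. The *outer* group consists of the rest.

By (1), outside an event of probability $Ce^{-\gamma u}$, families arriving before $-u$ are extinct at time $0$ and inner families are extinct at time $t$. Then $\eta_t$ is a fixed function of two things: the total local time of the inner group, and the complete data of the outer group, arrival times included.

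By (10) and proposition 1, the two laws of the former are at distance at most $C(\sqrt t\,\|v-v'\|_{-1}+\Delta)$. By (10) and (11), the two laws of the latter are at distance at most $C\Delta\sqrt u$. Finally $e^{-\gamma u}+\Delta+\Delta\sqrt u\le C\sqrt\Delta$.

*Lower bound.* Let $w=v'-v$, and let $\bar\eta'$ be the mean measure under $\lambda'$. By lemma 3(c), there is a smooth $u$ supported in $I'$ with $\|u\|_{H^1}\le C$ and $\bar\eta'(wu)\ge\|w\|_{-1}$.

Consider the statistic $T_t(u)+\eta_t(vu)$, and recall that $\kappa g=-v$. By lemma 5, it is within $C\sqrt t$ in $L^2$ of $0$ under $\lambda$, and of $-t\bar\eta'(wu)$ under $\lambda'$. Chebyshev's inequality gives the lower bound in (3). ∎

### 4.3. Proofs of theorem 1 and corollary 1

The rates $\kappa p$ with $\kappa\in H(\beta)$ all lie in one class $\Lambda$. Let $h=t^{-1/(2\beta+d_*)}$.

*Upper bound.* Write $\kappa=\theta^\top P_h+r$, where $\theta^\top P_h$ is the Taylor polynomial at $x$. Then $|r|\le Ch^\beta$ on the support of $Q_h$. The vector (2) minus $\theta$ equals $V_1+V_2$, where
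$$V_1=t^{-1}G^{-1}\eta_t(grQ_hP_h),\qquad V_2=t^{-1}G^{-1}\big(T_t(Q_hP_h)-\eta_t(\kappa gQ_hP_h)\big).$$
By Cauchy–Schwarz, $V_1^\top GV_1\le t^{-1}\eta_t(gQ_hr^2)$, which has mean at most $Ch^{2\beta}$. On the event where $G\ge c$, lemma 5(b) bounds the second moment of $V_2$ by $C/(th^{d_*})$. Off this event, the projection keeps the error bounded. With lemma 5(c), we obtain
$$E\big(\hat\kappa_{t,h}(x)-\kappa(x)\big)^2\le C\Big(h^{2\beta}+\frac1{th^{d_*}}\Big)$$
uniformly in $x\in I$. The same proof with $g=1$ gives corollary 1(b).

*Lower bound.* Place $n\asymp h^{-d}$ disjoint cubes of side $h$ in $I$. In cube $i$ take a bump
$$\psi_i=\delta h^\beta\,(\psi^{(1)}-a_i\psi^{(2)})\big((\cdot-x_i)/h\big).$$
Here $\psi^{(1)},\psi^{(2)}$ are fixed smooth, non-negative, non-zero functions with disjoint supports inside the unit cube. We choose $a_i$ so that $\int\psi_i(1-\varrho)\,dx=0$. The $a_i$ are bounded, because $c\le1-\varrho\le1$.

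For small $\delta$, all the functions
$$\tfrac12(\underline\kappa+\overline\kappa)+\sum_ie_i\psi_i,\qquad e\in\{0,1\}^n,$$
belong to $H(\beta)$. Suppose that models differing in one coordinate are at total variation distance at most $1/2$. Assouad's lemma (Tsybakov, 2009, sect. 2.7) then bounds the minimax risk below by $\frac1{16}\sum_i\|\psi_i\|_{L^2}^2\asymp h^{2\beta}$. It remains to check the distance.

Let $d=1$. The primitive of $\psi_i(1-\varrho)$ is $O(\delta h^{\beta+1})$ and is supported in an interval of length $h$. Hence $\|v-v'\|_{-1}\le C\delta h^{\beta+3/2}$, while $\Delta\le Ch^\beta$. By theorem 2, the distance is at most $C\delta+Ch^{\beta/2}$.

Let $d\ge2$. Apply (10) and (11) to the complete data of all families arriving in $(-t,t]$, and use (1) for the earlier ones. By lemma 5(a), the distance between the laws of $(\varphi_u)_{0\le u\le t}$ is at most
$$C\sqrt t\,\|\psi_i\|_{L^2}+Ce^{-\gamma t}\le C\delta+Ce^{-\gamma t}.$$
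In both cases it suffices to take $\delta$ small and $t$ large. ∎

*Proof of corollary 1(a).* These models share the same $v$ and lie in one class $\Lambda$. By theorem 2, for a small fixed $\theta>0$, the laws at $0$ and at $\theta$ are at distance at most $C\sqrt\theta\le1/2$ for all $t\ge1$. An estimator consistent at both points would force this distance to tend to $1$. ∎

## 5. Concluding remarks

On the line, estimation from the occupation measure has the minimax rate of estimating the derivative of a density. The Tanaka formula uses only linear functionals of the local time. Theorems 1 and 2 show that no other functional improves the rate or consistently separates birth from death.

For $d\ge2$, our estimator inspects the support at arbitrarily small scales, and the diffusion matrix is the identity. We have not determined the rate at a finite spatial resolution, nor for a variable diffusion matrix.

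Theorem 3 does not involve the rates. Formula (4) therefore also describes critical and supercritical branching with bounded rates, on the event of extinction. It may also give access to sharp constants, and to equivalence with a Gaussian inverse problem in the sense of Le Cam. We leave these two questions open.

## References

- Aronson, D. G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* **22**, 607–694.
- Bousquet-Mélou, M. & Chapuy, G. (2012). The vertical profile of embedded trees. *Electron. J. Combin.* **19**(3), P46.
- Brydges, D., van der Hofstad, R. & König, W. (2007). Joint density for the local times of continuous-time Markov chains. *Ann. Probab.* **35**, 1307–1332.
- Burdzy, K. (1989). Cut points on Brownian paths. *Ann. Probab.* **17**, 1012–1036.
- Burdzy, K. & Lawler, G. F. (1990). Nonintersection exponents for Brownian paths. II. Estimates and applications to a random fractal. *Ann. Probab.* **18**, 981–1009.
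- Chapuy, G. & Marckert, J.-F. (2022). Note on the density of ISE and a related diffusion. arXiv:2210.10159.
- Chaumont, L. & Liu, R. (2016). Coding multitype forests: application to the law of the total population of branching forests. *Trans. Amer. Math. Soc.* **368**, 2723–2747.
- Good, I. J. (1960). Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes. *Proc. Cambridge Philos. Soc.* **56**, 367–380.
- Hammer, M., Höpfner, R. & Berg, T. (2019). Ergodic branching diffusions with immigration: properties of invariant occupation measure, identification of particles under high-frequency observation, and estimation of the diffusion coefficient at nonparametric rates. arXiv:1905.02656.
- Hoffmann, M. & Olivier, A. (2016). Nonparametric estimation of the division rate of an age dependent branching process. *Stochastic Process. Appl.* **126**, 1433–1471.
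- Höpfner, R., Hoffmann, M. & Löcherbach, E. (2002). Non-parametric estimation of the death rate in branching diffusions. *Scand. J. Statist.* **29**, 665–692.
- Knight, F. B. (1963). Random walks and a sojourn density process of Brownian motion. *Trans. Amer. Math. Soc.* **109**, 56–86.
- Le Gall, J.-F. (2022). The Markov property of local times of Brownian motion indexed by the Brownian tree. arXiv:2211.08041.
- Le Gall, J.-F. & Perkins, E. (2023). A stochastic differential equation for local times of super-Brownian motion. arXiv:2309.06899.
- Löcherbach, E. (2002). LAN and LAMN for systems of interacting diffusions with branching and immigration. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 59–90.
- Nguyen, X. X. & Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. *Math. Nachr.* **88**, 105–115.
- Nickl, R. & Seizilles, F. (2025). Inferring diffusivity from killed diffusion. arXiv:2503.14978.
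- Pemantle, R., Peres, Y., Pitman, J. & Yor, M. (2001). Where did the Brownian particle go? *Electron. J. Probab.* **6**, no. 10, 1–22.
- Ray, D. (1963). Sojourn times of diffusion processes. *Illinois J. Math.* **7**, 615–630.
- Revuz, D. & Yor, M. (1999). *Continuous martingales and Brownian motion*, 3rd edn. Springer, Berlin.
- Sawyer, S. (1976). Branching diffusion processes in population genetics. *Adv. Appl. Probab.* **8**, 659–689.
- Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer, New York.

## 6. Appendix

*Proof of lemma 1.* Choose the matchings independently and uniformly. Let $\Pi$ be the $0$–$1$ matrix of the parent map, indexed by endings. If there is no cycle, $\Pi$ is nilpotent. Otherwise it has eigenvalue $1$. So the probability of no cycle is
$$E\det(\mathrm{Id}-\Pi)=\sum_S(-1)^{|S|}E\det\Pi_{S,S},$$
where $S$ runs over sets of endings.

Suppose that $S$ contains two endings at the same site. Exchanging their partners preserves the law and swaps two rows, so $E\det\Pi_{S,S}=0$. Also $\det(E\Pi)_{S,S}=0$, since two rows are equal. For every other $S$ the rows are independent, and $E\det\Pi_{S,S}=\det(E\Pi)_{S,S}$. The probability is therefore $\det(\mathrm{Id}-E\Pi)$.

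Now $E\Pi=UV$, where $U_{ei}=1$ if the ending $e$ is at site $i$ and $U_{ei}=0$ otherwise, and $V_{ie}$ is the fraction of beginnings at $i$ created by $e$. Hence
$$\det(\mathrm{Id}-UV)=\det(\mathrm{Id}-VU)=\frac{\det\mathcal L}{\prod_in_i}.$$
Multiply by the number $\prod_in_i!$ of matchings. ∎

*Proof of lemma 3.* (a) Explore a family one particle at a time, in breadth-first order, and let $\mathcal N$ be its total size. Given the past, each offspring number has mean at most $1-\gamma/R_0$ and bounded moments. If $\mathcal N>i$, the first $i$ offspring numbers sum to at least $i$. Burkholder's inequality gives $P(\mathcal N>i)\le C_ni^{-n}$ for every $n$.

The event $\{\mathcal N\ge i\}$ and the birth place of particle $i$ are determined by the earlier particles. Hence
$$\Big\|\sum_{i\le\mathcal N}U_i\Big\|_{L^n}\le C_nr\sum_iP(\mathcal N\ge i)^{1/n}\le C_n'r .$$
The sum over the complete model is compound Poisson, with $n$th cumulant $O(tr^n)$. This gives the second claim.

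(b) Consider one particle, with lifetime $\tau$. Since $\kappa\ge\gamma$, its local time at $x\in I$ is dominated by an exponential variable whose mean is the $\gamma$-Green function at $(x,x)$. So $\ell_\tau^x=O_*(1)$ uniformly on $I$.

Suppose first that $\mu(I)=0$. Put $f(x)=\mu((-\infty,x])$ and $U(x)=\int_{-\infty}^xf\,ds$. Testing $\mu$ against a primitive of $f$ gives $\|f\|_{L^2}\le C\|\mu\|_{-1}$. The Itô–Tanaka formula reads
$$\int\ell_\tau^x\,\mu(dx)=U(\xi_\tau)-U(\xi_0)-\int_0^\tau(fs'\sigma)(\xi_u)\,dW_u .\tag{17}$$
We have $\|U\|_\infty\le C\|f\|_{L^2}$, and the martingale has bracket $2\int_If^2\ell_\tau\,ds$. By the Burkholder–Davis–Gundy and Minkowski inequalities, (17) is $O_*(\|\mu\|_{-1})$. For general $\mu$, subtract the mass $\mu(I)$ at $a_0$. Part (a) now gives the first claim.

Since $\|\delta_x\|_{-1}\le C$ and $\|\delta_x-\delta_y\|_{-1}\le|x-y|^{1/2}$, Kolmogorov's criterion gives the second. The third follows from (a), because each particle contributes $0$ or $\pm1$ to $J(x)$.

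(c) The upper bounds follow from (a). For the lower bound, keep only the ancestors and kill them at rate $R_0$. The resulting Green function is continuous and positive.

Finally take $\mu=\delta_x-\delta_y$ in (17), with $x<y$. Summed over all particles, the terms $U(\xi_\tau)-U(\xi_0)$ give $\int_x^yJ\,ds$, and the martingale terms have mean zero. So $\bar\ell(x)-\bar\ell(y)=\int_x^y\bar J\,ds$. ∎

*Proof of lemma 5.* (a) For $d=1$, the density bound is lemma 3(c) applied on $I'$. For $d\ge2$, the transition density of $\xi$ has two-sided Gaussian bounds for times at most $1$ (Aronson, 1968). So, with initial measure $\pi$, the density of $\xi_u$ is bounded uniformly in $u$. The claim follows because $\bar\eta\le\int_0^\infty e^{-\gamma u}P_\pi(\xi_u\in\cdot)\,du$.

Let $\Theta$ be the sum of the lifetimes in a family. By lemma 3(a), $\Theta$ and $\mathcal N$ are $O_*(1)$. Let $\Theta_u$ be the part of $\Theta$ spent in $[0,t]$ if the family arrives at time $u$. Then $\int\Theta_u\,du=t\Theta$, and Campbell's formula gives
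$$\operatorname{Var}\eta_t(f)\le|\pi|\,\|f\|_\infty^2\,E\int\Theta_u^2\,du\le Ct\|f\|_\infty^2 .$$
In the same way $\operatorname{Var}\varphi_0(1)\le|\pi|\,E[\mathcal N\Theta]$. Hence $E\varphi_0(1)^2\le C$.

(b) For $d=1$, Itô's formula gives
$$T_t(u)+\eta_t(vu)=\varphi_t(u)-\varphi_0(u)-\mathcal M_t ,$$
where $\mathcal M$ is a martingale with
$$E\mathcal M_t^2=t\,\bar\eta\Big(\sigma^2u'^2+\sum_k(k-1)^2\lambda_ku^2\Big)+t\,\pi(u^2).$$
Use (a) and $\|u\|_\infty\le C\|u\|_{H^1}$.

For $d\ge2$, lemma 4 shows that $T_t(u)-\eta_t(\lambda_0u)$ is the sum of $\varphi_0(u)+\varphi_t(u)$ and the compensated sums of $u$ over deaths and immigrations. The latter have total variance $t\bar\eta(\lambda_0u^2)+t\pi(u^2)$.

(c) Let $\eta^\circ\le\eta_t$ be the occupation measure of the immigrants arriving in $[0,t-1]$, each followed until its first event or for one unit of time, whichever is shorter. The transition density of $\xi$ is continuous and positive, and $\kappa\le R_0$. So $E\eta^\circ$ has density at least $ct$ on $I'$. Each immigrant contributes mass at most $1$, so
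$$\operatorname{Var}\eta^\circ(f)\le t\,\|f\|_\infty\,\bar\eta(|f|).$$
Define $G^\circ\le G$ with $\eta^\circ$ in place of $\eta_t$. Since $g\ge c$, the smallest eigenvalue of $EG^\circ$ is bounded below. The entries of $G^\circ$ have variance at most $C/(th^d)$. Chebyshev's inequality concludes the proof. ∎
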